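# Exact Associative Memory for Random Dimer Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical Hopfield network holds its patterns as exact eigenstates, whereas its recent extension to dimer singlet coverings holds them only approximately. We ask how many independent, uniformly random coverings of $N$ spins-1/2 can be made exact, locally stable eigenstates of a $k$-local Hamiltonian whose couplings are arbitrary and of unrestricted range. For fixed $k\ge8$ and $N\to\infty$, we prove that this capacity lies between $2^{k-3}$ and $600k^32^k$. It is exponential in the interaction order and does not grow with the system size. For any fixed number $K\ge3$ of random coverings, we also construct, with high probability, a gapped Hamiltonian of order $O(\log K)$ with extensive energy barriers whose ground space is exactly their span. This order is optimal up to a constant factor. The Klein construction requires an order linear in $K$.

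## I. INTRODUCTION

In a Hopfield network [1], information is written into the couplings of a spin system so that chosen configurations become energy minima. The number of random patterns that can be written in this way is the storage capacity. With $k$-spin interactions, of order $N^{k-1}/\log N$ binary patterns of length $N$ can be held without error [2–4]. Since the Hamiltonian is diagonal, every pattern is also an exact eigenstate. The learning rule itself can be improved: the projection rule [5] removes the crosstalk between patterns, and Gardner's approach [6] optimizes over all couplings.

Quantum versions of this problem have been studied for vector spins [7], open systems [8] and general quantum channels [9]. Hu, Agarwal and Martin [10] recently proposed a few-body Hamiltonian whose memories are themselves entangled. Each memory pairs the spins into singlets, and the Hamiltonian is obtained by truncating the sum of the memory projectors. In their four-spin model, a memory remains stable against one- and two-spin rotations at loads of order $N^3/\log N$. As they point out, the truncation has a cost: the memories cease to be eigenstates.

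Hamiltonians with exact dimer eigenstates have a long history. The Majumdar–Ghosh chain [11] has two dimer ground states. Klein's construction [12], applied to the union of $K$ coverings, makes all of them ground states by means of projectors on $K+1$ spins. It does the same for every other covering of that union graph. The Heisenberg models that have a given covering as an eigenstate are described by linear conditions [13]. Recent work treats singlet coverings as many-body scars [14] and classifies parent Hamiltonians of matrix product states [15]. Couplings for prescribed eigenstates can also be found numerically [16,17]. To our knowledge, these approaches have not determined how many unrelated coverings a given interaction order can accommodate.

This leaves a basic question about the memories of Ref. [10]. Is the loss of exactness a defect of one learning rule, or does every few-body Hamiltonian suffer from it?

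We show that the answer changes at a load of about $2^k$, however large the system. For fixed $k$ and $K\ge600k^32^k$ random coverings, every $k$-local Hamiltonian that has the memories as eigenstates is, with high probability, constant on the whole singlet sector. Conversely, for even $k\ge8$, one can store $2^{k-2}$ random coverings as exact eigenstates that are stable against all few-spin perturbations. The order needed to store a fixed number $K$ of random coverings exactly is therefore $\log_2K+O(\log\log K)$. Increasing the order by a constant factor makes the span of the memories the entire ground space.

## II. METHOD AND MODEL

### A. Dimer memories

Let $N=2n$. The coverings $\mu=1,\dots,K$ are independent, uniformly random perfect matchings of the spins, and $\mu(i)$ denotes the partner of spin $i$. The memory $|\psi^\mu\rangle$ is the product of the singlets $|s\rangle_{ij}$ over $(ij)\in\mu$. On one dimer,

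$$\sigma_j^\alpha|s\rangle=-\sigma_i^\alpha|s\rangle,\qquad \alpha=x,y,z, \tag{1}$$

and these three triplets, together with $|s\rangle$, form an orthonormal basis.

We measure the distance from a memory by the number of triplets,

$$T_\mu=\sum_{(ij)\in\mu}\frac{3+\boldsymbol\sigma_i\cdot\boldsymbol\sigma_j}{4}.$$

The singlet Mattis overlap of Ref. [10] equals $1-\langle T_\mu\rangle/n$. We write $\Pi^\mu_r$ for the projector onto $T_\mu\le r$.

An operator is *$k$-local*, or of *order* $k$, if it is a linear combination of Pauli strings that each act on at most $k$ spins. No geometry is imposed. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C$, and those implied by $O(\cdot)$, may depend on $k$, and in Sec. V and Appendix C also on $K$. They never depend on $N$ or $r$.

### B. Exact storage

Reference [10] tests a memory against a rotation $e^{-i\epsilon\hat O}$ through the conditions

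$$\langle\psi^\mu|[\hat O,H]|\psi^\mu\rangle=0,\qquad \langle\psi^\mu|[\hat O,[H,\hat O]]|\psi^\mu\rangle>0, \tag{2}$$

and analyzes generators $\hat O$ on one or two spins.

If $H$ is $k$-local, the first condition holds for all Hermitian $\hat O$ on $k+1$ spins if and only if $|\psi^\mu\rangle$ is an eigenstate. To see this, note that $H|\psi^\mu\rangle$ contains at most $k$ triplets. Each basis state with between $1$ and $k$ triplets is created by a Pauli string on at most $k$ spins. Since $\sigma_i^x\sigma_j^y|s\rangle=-i\sigma_i^z|s\rangle$, and cyclically, one more spin creates the same state with a factor $-i$. The first condition for these two strings removes both the real and the imaginary part of the corresponding amplitude. The converse is immediate.

We therefore say that $H$ *stores memory $\mu$ exactly* if $|\psi^\mu\rangle$ is an eigenstate of $H$ and is the unique minimizer of $\langle H\rangle$ among states with $T_\mu\le2$. The *exact capacity* $K_{\rm ex}(k)$ is the largest $K$ for which, with high probability, some $k$-local Hamiltonian stores all $K$ memories exactly. The Hamiltonian may depend on the coverings in any way. Our bounds are unchanged if the radius $2$ is replaced by any larger constant.

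### C. Method

Both of our constructions start from classical energy functions. For $z\in\{\pm1\}^N$, let

$$D_\mu(z)=\sum_{(ij)\in\mu}\frac{1+z_iz_j}{2},\qquad \Omega_\mu=\{z:D_\mu(z)=0\}.$$

In the $\sigma^z$ basis, $|\psi^\mu\rangle$ is supported on $\Omega_\mu$. A real polynomial $F$ of degree $k$ that vanishes on every $\Omega_\mu$ thus gives a $k$-local Hamiltonian $F(\sigma^z)$ that annihilates every memory. The same is true of its average $\overline{F(\sigma^z)}$ over global SU(2) rotations.

For fixed $\mu$, the operators $D^\alpha_\mu=D_\mu(\sigma^\alpha)$ and $T_\mu$ are all diagonal in the singlet–triplet basis. Evaluating them there gives

$$0\le D_\mu^\alpha\le T_\mu\le D_\mu^x+D_\mu^z,\qquad \overline{D^z_\mu}=\tfrac23T_\mu. \tag{3}$$

## III. LIMIT ON EXACT STORAGE

A $k$-local Hamiltonian has $3^k\binom Nk$ couplings of the highest order. For one memory to be an eigenstate, its $3^k\binom nk$ amplitudes for creating $k$ triplets must vanish. Each memory thus uses up a fraction of about $2^{-k}$ of these couplings, at any system size.

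This count does not prove a bound, because the conditions are not independent. For example, functions of the total spin satisfy all of them. Our first result shows that the solutions which survive at large load cannot distinguish any two singlet states.

**Theorem 1.** *Fix $k\ge1$ and let $K\ge600k^32^k$, where $K$ may depend on $N$. With probability $1-O(1/N)$, every $k$-local Hamiltonian that has all $K$ memories as eigenstates is a multiple of the identity on the sector $\mathbf S_{\rm tot}^2=0$.*

In particular, exchanging two spins between different dimers then costs no energy, so no memory is stored exactly.

The proof is in Appendix A. The union of a bounded number of random coverings looks locally like a tree. On a product of $k$ trees, the conditions imposed by $25k2^k$ coverings have a spectral gap. Combined with permutation symmetry, this gap implies that each such batch of coverings reduces the expected dimension of the remaining solutions by a power of $N$. After $24k^2$ batches, only the trivial solutions are left.

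## IV. LOCAL ENERGETIC STABILITY

We next show that the load $2^k$ can be reached up to a constant factor.

**Theorem 2.** *Fix an even $k\ge8$ and let $K\le2^{k-2}$. With probability $1-O(1/N)$, there is an SU(2)-invariant $k$-local Hamiltonian $H$ such that, for every $\mu$ and every integer $r\ge1$,*

$$H|\psi^\mu\rangle=0,\qquad \big\|\Pi^\mu_r(H-T_\mu)\Pi^\mu_r\big\|\le Cr^kN^{-1/2}. \tag{4}$$

Near each memory, this Hamiltonian counts broken singlets. The operator $H-T_\mu$ annihilates $|\psi^\mu\rangle$, and $T_\mu\ge1$ on the orthogonal complement. Hence

$$\Pi_r^\mu H\Pi_r^\mu\ge(1-o(1))\,T_\mu\Pi_r^\mu\qquad\text{for } r=o(N^{1/(2k)}).$$

Both conditions in Eq. (2) therefore hold for every Hermitian generator of bounded order, unless it merely multiplies the memory by a number.

The construction uses $F=\sum_\mu D_\mu B_\mu$, where the polynomial $B_\mu$ selects memory $\mu$. It must vanish exactly on the other memories and be close to $1$ near memory $\mu$. The first requirement leaves a positive fraction of its coefficients free. Because $\mu$ is independent of the other coverings, that freedom suffices for the second. Appendix B gives the proof.

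Combining Theorems 1 and 2, and using order $k-1$ when $k$ is odd, we obtain

$$2^{k-3}\le K_{\rm ex}(k)<600\,k^3\,2^k\qquad(k\ge8). \tag{5}$$

Such loads are beyond any construction in which each $k$-spin term separately annihilates the memories. The expected number of $k$-spin sets that contain a dimer from each of $k+1$ given coverings is $O(N^kN^{-k-1})$. A set that contains no dimer of $\mu$ is maximally mixed in $|\psi^\mu\rangle$, so no nonzero operator on it annihilates that memory. Term-by-term constructions are thus limited, with high probability, to $K\le k$. The exponential capacity comes from cancellations between different terms.

## V. GROUND-STATE PROPERTIES

Theorem 2 says nothing about states far from the memories. At a somewhat higher order, the energy can be controlled on the whole Hilbert space. We write $t_+=\max(t,0)$.

**Theorem 3.** *Fix $K\ge3$ and $k\ge900\ln(4K)$, and put $R=N/100$. With high probability, there is an SU(2)-invariant $k$-local Hamiltonian $H$, with $0\le H\le300K^2N$, that annihilates every memory and satisfies*

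$$H\ \ge\ R-\sum_\mu(R-T_\mu)_+-O(N2^{-N/20}). \tag{6}$$

*Its ground space is exactly the span of the memories, and its gap is at least $1-o(1)$. Every state with $T_\mu\le R$ has $\langle H\rangle\ge\langle T_\mu\rangle-o(1)$.*

Each memory is thus surrounded by an energy barrier proportional to $N$. The order is optimal up to a constant factor. A Hamiltonian with this ground space is not constant on the singlet sector, so Theorem 1 forces $k\ge\log_2K-3\log_2\log_2K-O(1)$.

The construction is a version of the projection rule [5] in a tensor space. Let $M_\mu$ be the permutation matrix of the matching, and define

$$E_\mu=\frac{1+M_\mu}{2},\qquad U_\mu=\ker E_\mu\subset\mathbb R^N.$$

For $x=z/\sqrt N$ we have $\langle x,E_\mu x\rangle=D_\mu(z)/n$, so $\Omega_\mu\subset U_\mu$. Put $d=\lceil432\ln(4K)\rceil$, and let $\Gamma_{\mu\nu}$ be the orthogonal projector onto $\sum_{\lambda\ne\mu,\nu}U_\lambda^{\otimes d}$. We take

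$$F(z)=\frac1n\sum_{\mu<\nu}D_\mu(z)D_\nu(z)\Big(1-\|\Gamma_{\mu\nu}\,x^{\otimes d}\|^2\Big),\qquad H=1200\,\overline{F(\sigma^z)}. \tag{7}$$

The polynomial $F$ has degree at most $2d+4\le k$. On $\{\pm1\}^N$ it lies between $0$ and $K^2n/2$, and it vanishes on every $\Omega_\lambda$.

The difficulty is to exclude other zeros. Two coverings overlap in closed loops, and a vector that alternates around a loop belongs to both subspaces. The tensor powers $U_\mu^{\otimes d}$ therefore never become nearly orthogonal. Three random coverings, however, form a graph that is far from bipartite. In Appendix C we isolate the overlap of each pair and use this property of triples to control the rest.

## VI. DISCUSSION

We have determined the exact capacity for random dimer memories up to a factor of order $k^3$. For product states, being an eigenstate costs nothing, and the capacity grows as a power of $N$. For dimer coverings, it costs a fixed fraction of the couplings per memory, and the capacity is bounded. The loss of exactness noted in Ref. [10] is therefore unavoidable at fixed order once the load grows with $N$. This does not conflict with the capacity found there, which concerns stability against one- and two-spin rotations.

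Several questions remain. We have not removed the factor $k^3$ in Eq. (5). For ground states, our bounds place the base of the exponential capacity only between $e^{1/900}$ and $2$, and it would be interesting to know whether the base $2$ can be attained. Theorem 1 concerns exact eigenstates and gives no lower bound on the energy variance of approximate ones. Finally, our results are static, and we have not analyzed retrieval by a dissipative process.

## APPENDIX A: PROOF OF THEOREM 1

Let $V$ be the set of ordered $k$-tuples of distinct spins. Call a function on $V$ *redundant* if it is a sum of functions that are each independent of at least one coordinate. Let $\mathcal H\subset\mathbb C^V$ be the orthogonal complement of the redundant functions.

If the entries of $v\in V$ lie in $k$ different dimers of $\mu$, define the *cube vector*

$$\chi_{\mu,v}=\bigotimes_{l=1}^k\big(e_{v_l}-e_{\mu(v_l)}\big)\in\mathcal H.$$

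We first show that the cube vectors span $\mathcal H$, and then apply this to the Hamiltonian.

### 1. A product of trees

Put $L=25k2^k$. Let $\mathbb T$ be the infinite tree with root $o$ in which every vertex meets one edge of each color $1,\dots,L$. Let $\mathbb T_m$ be its ball of radius $m$ around $o$. A product of $k$ edges of the same color is a cube in $\mathbb T^k$, and it has a cube vector defined as above. Write $\mathbf o=(o,\dots,o)$.

**Lemma 1.** *The vector $e_{\mathbf o}$ lies within distance $2^{-m}$ of the span of the cube vectors supported in $\mathbb T_m^k$.*

*Proof.* We orient edges toward the root, as in the classical norm estimates on free groups [18]. The cubes of color $\mu$ partition $\mathbb T^k$. Let $Q_\mu$ be the projector onto the closed span of their vectors. Let $I_\mu$ be the projector onto the tuples in which at least one coordinate is joined to its parent by color $\mu$. Then $\sum_\mu I_\mu\le k$.

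Each cube of color $\mu$ has exactly one corner outside the range of $I_\mu$, namely the corner that takes the parent endpoint of every edge. Hence

$$(1-I_\mu)Q_\mu(1-I_\mu)=2^{-k}(1-I_\mu),\qquad\|Q_\mu(1-I_\mu)\|=2^{-k/2}.$$

For a unit vector $f$, it follows that

$$\big|\langle f,(Q_\mu-2^{-k})f\rangle\big|\le\|I_\mu f\|^2+2^{1-k/2}\|I_\mu f\|.$$

Sum over $\mu$ and apply the Cauchy–Schwarz inequality. The self-adjoint operator $X=1-(2^k/L)\sum_\mu Q_\mu$ then satisfies

$$\|X\|\le\frac{2^k}{L}\Big(k+2^{1-k/2}\sqrt{kL}\Big)=\frac1{25}+\frac25<\frac12.$$

Since $X^je_{\mathbf o}$ is supported in $\mathbb T_j^k$, the vector

$$e_{\mathbf o}-X^me_{\mathbf o}=\sum_{j<m}(1-X)X^je_{\mathbf o}$$

is a combination of cube vectors supported in $\mathbb T_m^k$. Its distance from $e_{\mathbf o}$ is at most $2^{-m}$. ∎

### 2. Batches of random coverings

**Lemma 2.** *For $L$ independent random coverings, let $\Lambda$ be the projector in $\mathbb C^V$ onto the orthogonal complement of their cube vectors. The restriction of $\mathbb E\Lambda$ to $\mathcal H$ has norm at most $CN^{-1/(12k)}$.*

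*Proof.* Put $m=\lfloor\frac14\log_LN\rfloor$ and fix $v\in V$. Following colors from $v_1,\dots,v_k$ maps $k$ disjoint copies of $\mathbb T_m$ into the set of spins. These copies have at most $s=2kN^{1/4}$ vertices in total. Reveal the partners one at a time. Until a spin is repeated, each step meets a previously seen spin with probability at most $s/(N-s)$. The map is therefore injective with probability $1-O(N^{-1/2})$.

On this event, $\mathbb T_m^k$ embeds in $V$, with $\mathbf o$ going to $v$ and cube vectors going to cube vectors. Lemma 1 gives

$$\Lambda(v,v)\le4^{-m}\le4N^{-1/(2\log_2L)}.$$

Since $L\le2^{6k}$, every diagonal entry of $\mathbb E\Lambda$ is at most $\epsilon=CN^{-1/(12k)}$. The matrix is positive semidefinite, so all its entries have modulus at most $\epsilon$.

By permutation symmetry, $\mathbb E\Lambda(v,w)$ depends only on the coincidence pattern $\pi(v,w)=\{(l,l'):v_l=w_{l'}\}$. Inclusion–exclusion over subsets of a pattern gives

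$$\mathbb E\Lambda=\sum_\pi b_\pi A_\pi,\qquad A_\pi(v,w)=\mathbf 1_{\pi\subseteq\pi(v,w)},\qquad|b_\pi|\le2^k\epsilon,$$

where $\pi$ runs over partial bijections of $\{1,\dots,k\}$. If $|\pi|<k$, every row of $A_\pi$ is redundant, so $A_\pi$ vanishes on $\mathcal H$. The remaining $k!$ matrices are permutation matrices. The norm on $\mathcal H$ is thus at most $k!\,2^k\epsilon$. ∎

Divide the first $600k^32^k$ coverings into $24k^2$ batches of size $L$. Let $\mathcal H_j$ be the subspace of $\mathcal H$ orthogonal to the cube vectors of the first $j$ batches, and let $P_j$ be its projector. If $\Lambda$ belongs to batch $j+1$, then $\dim\mathcal H_{j+1}\le\operatorname{tr}(P_j\Lambda)$. The batches are independent, so Lemma 2 yields

$$\mathbb E\dim\mathcal H_{24k^2}\le N^k\big(CN^{-1/(12k)}\big)^{24k^2}=O(N^{-k}).$$

By Markov's inequality, the cube vectors span $\mathcal H$ with probability $1-O(N^{-k})$. The same argument applies to every smaller order. With probability $1-O(1/N)$, the spanning property thus holds for all orders $1,\dots,k$. We now assume that it does.

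### 3. Lowering the order

Let $H$ be a $k$-local operator, not necessarily Hermitian, that has every memory as an eigenvector. For $\alpha\in\{x,y,z\}^k$ and $v\in V$, let $J^\alpha(v)$ be the coefficient in $H$ of $\sigma_v^\alpha=\sigma_{v_1}^{\alpha_1}\cdots\sigma_{v_k}^{\alpha_k}$. The part of $H$ of weight exactly $k$ is $\frac1{k!}\sum_{\alpha,v}J^\alpha(v)\sigma_v^\alpha$.

Suppose that $v$ meets $k$ different dimers of $\mu$. Then $\sigma_v^\alpha|\psi^\mu\rangle$ has $k$ triplets. A string of weight at most $k$ creates this state only if, for each $l$, it applies $\sigma^{\alpha_l}$ to exactly one spin of the $l$th dimer. Equation (1) gives

$$0=\langle\psi^\mu|\sigma_v^\alpha H|\psi^\mu\rangle=\langle\chi_{\mu,v},J^\alpha\rangle.$$

For $k=2$ this is the familiar condition for a dimer eigenstate [13]. Since the cube vectors span $\mathcal H$, every $J^\alpha$ is redundant.

Consider a summand of $J^\alpha$ of the form $f(u)$, where $u$ is $v$ with its $l$th coordinate deleted. Let $\alpha'$ be $\alpha$ with the same coordinate deleted. This summand contributes

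$$\sum_{v\in V}f(u)\,\sigma_v^\alpha=\sum_uf(u)\,\sigma_u^{\alpha'}\Big(\sum_{i=1}^N\sigma_i^{\alpha_l}-\sum_{i\in u}\sigma_i^{\alpha_l}\Big).$$

The first sum in parentheses annihilates the singlet sector. The second produces a $(k-1)$-local operator. Hence $H$ acts on singlet states in the same way as some $(k-1)$-local operator, which again has every memory as an eigenvector. Repeating the argument reduces $H$ to a constant on the singlet sector. ∎

## APPENDIX B: PROOF OF THEOREM 2

In this appendix $d=k-2\ge6$ and $\mathcal D=\binom Nd$. For a real vector $J$ indexed by the $d$-element sets of spins, put

$$B_J(z)=\sum_SJ_Sz_S,\qquad z_S=\prod_{i\in S}z_i.$$

We identify a polynomial in $z$ with the corresponding operator in $\sigma^z$, and write $\langle\cdot\rangle_\mu$ for the expectation in $|\psi^\mu\rangle$.

### 1. Selecting one memory

Let $\mathcal J_\mu$ be the space of vectors $J$ such that, for every $\nu\ne\mu$,

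(i) $J_S=0$ whenever $S$ contains a dimer of $\nu$;

(ii) $B_J$ vanishes on $\Omega_\nu$.

For each $\nu$, (i) imposes $O(N^{d-1})$ linear conditions. Given (i), the substitution $z_{\nu(i)}=-z_i$ turns $B_J$ into a homogeneous multilinear polynomial of degree $d$ in $n$ variables. Thus (ii) imposes $\binom nd\le2^{-d}\mathcal D$ further conditions. Since $K-1\le2^d-1$,

$$\dim\mathcal J_\mu\ge\big(2^{-d}-O(1/N)\big)\mathcal D. \tag{B1}$$

Let $y_\mu$ be the normalized indicator vector of the sets $S$ that are unions of dimers of $\mu$. Then

$$\langle B_J\rangle_\mu=(-1)^{d/2}\binom n{d/2}^{1/2}\langle y_\mu,J\rangle. \tag{B2}$$

**Lemma 3.** *Let $\Gamma$ be a fixed orthogonal projector of rank $\kappa\mathcal D>0$, and let $f(\mu)=\|\Gamma y_\mu\|$. For a uniformly random covering, $\mathbb Ef^2\ge\kappa-O(1/N)$ and $\operatorname{Var}f=O(1/N)$, uniformly in $\Gamma$.*

*Proof.* The matrix $\mathcal C=\mathbb E\,y_\mu y_\mu^{\mathsf T}$ is positive semidefinite, has trace one and commutes with permutations of the spins. Its diagonal entries therefore equal $1/\mathcal D$. If distinct sets $S$ and $S'$ are both unions of dimers, then $S\cup S'$ is a union of at least $d/2+1$ dimers. This has probability $O(N^{-d/2-1})$, so the off-diagonal entries are $O(N^{-d-1})$.

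The permutation representation on $d$-element sets is the multiplicity-free sum of the irreducible representations $(N-j,j)$ with $0\le j\le d$ [19]. The last summand has dimension $\mathcal D-\binom N{d-1}$. It contains the coefficient vector of $(z_1-z_2)\cdots(z_{2d-1}-z_{2d})$, which has $2^d$ nonzero entries. By Schur's lemma, $\mathcal C$ acts on this summand as a scalar $\lambda$. Evaluating on that vector gives $\lambda=(1+O(1/N))/\mathcal D$. Consequently,

$$\mathbb Ef^2=\operatorname{tr}(\Gamma\mathcal C)\ge\lambda\Big[\kappa\mathcal D-\binom N{d-1}\Big]=\kappa-O(1/N).$$

For the variance, let $\tau=(ij)$ be a uniformly random transposition. The random walk generated by $\tau$ on the symmetric group has spectral gap $2/(N-1)$ [20]. Hence

$$\operatorname{Var}f\le\frac{N-1}2\,\mathbb E\big(f(\mu)-f(\tau\mu)\big)_+^2.$$

Given $\mu$, choose a unit vector $w$ in the range of $\Gamma$ with $f(\mu)=\langle w,y_\mu\rangle$. Then $f(\mu)-f(\tau\mu)\le\langle w,y_\mu-y_{\tau\mu}\rangle$. The vector $y_\mu-y_{\tau\mu}$ is supported on sets that meet $\{i,j\}$, and its squared norm is at most $4d/N$. The squared norm of $w$ on these sets, averaged over $\tau$, is at most $2d/N$. The Cauchy–Schwarz inequality gives $\operatorname{Var}f\le4d^2/N$. ∎

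The space $\mathcal J_\mu$ is independent of the covering $\mu$, so Lemma 3 applies to its projector $\Gamma$. By Eq. (B1) and Chebyshev's inequality, $\|\Gamma y_\mu\|\ge2^{-d/2-1}$ with probability $1-O(1/N)$. A union bound gives this for all $\mu$. Taking a suitable multiple of $\Gamma y_\mu$ and using Eq. (B2), we obtain $J_\mu\in\mathcal J_\mu$ such that $B_\mu=B_{J_\mu}$ satisfies

$$\langle B_\mu\rangle_\mu=1,\qquad\|J_\mu\|\le CN^{-d/4}. \tag{B3}$$

### 2. States with few triplets

**Lemma 4.** *For every covering $\nu$, vector $J$ and integer $r\ge1$,*

$$\big\|\Pi_r^\nu\big(B_J-\langle B_J\rangle_\nu\big)\Pi_r^\nu\big\|\le Cr^dN^{d/4-1/2}\|J\|.$$

*If $J$ satisfies (i) for $\nu$, then $\langle B_J\rangle_\nu=0$ and the bound improves to $Cr^d\|J\|$.*

*Proof.* Call a dimer of $\nu$ aligned if $z_i=z_j$. Fixing the aligned dimers and the spin values on them defines a block of the Hilbert space that is invariant under $B_J$ and $T_\nu$. Only blocks with at most $r$ aligned dimers contribute.

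Within a block, every other dimer carries one free sign. Write a wave function as $f(s)$ times the product of the singlet amplitudes, where $s$ is the vector of free signs. A monomial in $f$ places triplets on its variables, so $T_\nu\le r$ implies $\deg f\le r$. The matrices involved are real and symmetric, so we may take $f$ real.

On the block, $g=B_J-\langle B_J\rangle_\nu$ is a polynomial in $s$ of degree at most $d$. Bonami's inequality states that $\|h\|_q\le(q-1)^{(\deg h)/2}\|h\|_2$ for $q\ge2$ and any polynomial $h$ in independent uniform signs [21]. Together with Hölder's inequality, it gives

$$|\mathbb E\,gf^2|\le\|g\|_{r+1}\|f\|_{2+2/r}^2\le e^2r^{d/2}\|g\|_2\|f\|_2^2. \tag{B4}$$

It remains to bound $\|g\|_2$. Each term $z_S-\langle z_S\rangle_\nu$ is a monomial in $s$ with a coefficient of modulus at most $2$. It vanishes if $S$ is a union of nonaligned dimers. For a given monomial, any other contributing set $S$ is determined by:

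- one spin from each dimer occurring in the monomial, with at most $2^d$ choices;
- its spins on aligned dimers, with at most $(2r+1)^d$ choices;
- at most $d/2-1$ complete nonaligned dimers, with at most $(n+1)^{d/2-1}$ choices.

The Cauchy–Schwarz inequality gives $\|g\|_2^2\le Cr^dN^{d/2-1}\|J\|^2$. Under (i), the third choice is absent, and Eq. (B2) gives $\langle B_J\rangle_\nu=0$. Substitution into Eq. (B4) proves both bounds. ∎

### 3. The Hamiltonian

Let $F=\sum_\mu D_\mu B_\mu$. It has degree at most $k$. It vanishes on every $\Omega_\nu$, because $D_\nu$ does, and so does each $B_\mu$ with $\mu\ne\nu$.

Fix $\mu$. By Eq. (3), $D_\mu$ commutes with $\Pi_r^\mu$ and is at most $r$ on its range. Lemma 4 and Eq. (B3) give

$$\|\Pi_r^\mu D_\mu(B_\mu-1)\Pi_r^\mu\|\le Cr^{d+1}N^{-1/2}.$$

For $\nu\ne\mu$, the operator $D_\nu$ has norm at most $n$ and changes $T_\mu$ by at most $2$. The second part of Lemma 4 gives

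$$\|\Pi_r^\mu D_\nu B_\nu\Pi_r^\mu\|\le n\,\|\Pi_{r+2}^\mu B_\nu\Pi_{r+2}^\mu\|\le Cr^dN^{1-d/4}\le Cr^dN^{-1/2},$$

where the last step uses $d\ge6$. Hence $\|\Pi_r^\mu(F-D_\mu)\Pi_r^\mu\|\le Cr^kN^{-1/2}$. Global rotations commute with $\Pi_r^\mu$, so by Eq. (3) the Hamiltonian $H=\frac32\overline{F(\sigma^z)}$ satisfies Eq. (4). ∎

## APPENDIX C: PROOF OF THEOREM 3

We use the notation of Sec. V and put $\gamma=1/12$. Randomness enters only through two properties:

(a) $E_\mu+E_\nu+E_\lambda\ge\gamma$ for any three distinct coverings;

(b) the union of any two coverings has at most $n/2$ loops, counting a shared dimer as a loop.

Both hold with high probability for fixed $K$. Friedman's theorem [22,23] states that, for every $\epsilon>0$, all eigenvalues of a sum of three independent random perfect matchings, except the largest, have modulus at most $2\sqrt2+\epsilon$ with high probability. Since $(3-2\sqrt2)/2>1/12$, this gives (a). The expected number of loops of two coverings is $\sum_{j=1}^n(2j-1)^{-1}=O(\log n)$, so Markov's inequality gives (b).

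### 1. Tensor powers of the memory subspaces

Angles between tensor powers of subspaces were studied by Hartz [24]. We need a quantitative estimate that is uniform in $N$.

**Lemma 5.** *Assume (a). Let $\mathcal A$ be a subset of the coverings, and let $\Gamma$ be the orthogonal projector onto $\sum_{\mu\in\mathcal A}U_\mu^{\otimes d}$. If a unit vector $x$ satisfies $\langle x,E_\mu x\rangle\ge\gamma/3$ for all $\mu\in\mathcal A$, then $\|\Gamma x^{\otimes d}\|^2\le1/2$.*

*Proof.* Put $\eta=1/(4K)$. We divide the range of $\Gamma$ into nearly orthogonal pieces.

For each pair $\{\mu,\nu\}\subset\mathcal A$, the singular value decomposition gives orthonormal bases $u_i$ of $U_\mu$ and $v_i$ of $U_\nu$ with $\langle u_i,v_j\rangle=c_i\delta_{ij}$ and $0\le c_i\le1$. For $I=(i_1,\dots,i_d)$, let $u_I$ and $v_I$ be the tensor products, and let $c_I=\prod_lc_{i_l}$. Define

$$\mathcal W_{\{\mu,\nu\}}=\operatorname{span}\{u_I,v_I:c_I\ge\eta\}.$$

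Let $\mathcal W_{\{\mu\}}$ be the orthogonal complement, within $U_\mu^{\otimes d}$, of all its basis vectors selected in this way by the pairs containing $\mu$. There are at most $K^2$ pieces $\mathcal W_A$, and their sum is the range of $\Gamma$.

Put $G_A=1+\sum_{\mu\in A}E_\mu$. We claim that

$$\langle w,G_A^{\otimes d}w\rangle\le48K^2\|w\|^2\qquad(w\in\mathcal W_A). \tag{C1}$$

For $A=\{\mu\}$, the operator acts as the identity on $\mathcal W_A$. For $A=\{\mu,\nu\}$, we have

$$\langle u_i,G_Au_j\rangle=\langle v_i,G_Av_j\rangle=(2-c_i^2)\delta_{ij},\qquad\langle u_i,G_Av_j\rangle=c_i\delta_{ij}.$$

The nonzero vectors $u_I\pm v_I$ are therefore orthogonal both in the usual inner product and in the one defined by $G_A^{\otimes d}$. Since $2-c^2\le c^{-2}$, their Rayleigh quotients for $c_I\ge\eta$ satisfy

$$\frac{\prod_l(2-c_{i_l}^2)\pm c_I}{1\pm c_I}\le\frac{c_I^{-2}\pm c_I}{1\pm c_I}=\frac{1\mp c_I+c_I^2}{c_I^2}\le\frac3{\eta^2}.$$

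This proves Eq. (C1).

Next, $(1+t)^{-1}\le1-t/3$ for $0\le t\le2$, so $G_A^{-1}\le1-\frac13\sum_{\mu\in A}E_\mu$. Our choice of $d$ ensures $(1-\gamma/9)^d\le(4K)^{-4}$. For a unit vector $w\in\mathcal W_A$, the Cauchy–Schwarz inequality and Eq. (C1) now give

$$|\langle w,x^{\otimes d}\rangle|^2\le48K^2\langle x,G_A^{-1}x\rangle^d\le48K^2(1-\gamma/9)^d\le\frac1{4K^2}. \tag{C2}$$

Now take unit vectors $w\in\mathcal W_A$ and $w'\in\mathcal W_{A'}$ with $A\ne A'$. Suppose first that $|A\cup A'|\ge3$. The inequality $\|XY\|\le\frac12\|X^2+Y^2\|$ for positive matrices [25], together with (a), gives

$$\|G_A^{-1/2}G_{A'}^{-1/2}\|\le\tfrac12\|G_A^{-1}+G_{A'}^{-1}\|\le1-\gamma/6.$$

By Eq. (C1), $|\langle w,w'\rangle|\le48K^2(1-\gamma/6)^d\le1/(4K^2)$.

Suppose instead that $A\cup A'=\{\mu,\nu\}$. In the bases of this pair, a vector of $\mathcal W_{\{\mu\}}$ involves only the $u_I$ with $c_I<\eta$. Thus $\mathcal W_{\{\mu\}}$ is orthogonal to $\mathcal W_{\{\mu,\nu\}}$, and its unit vectors have overlap at most $\eta$ with those of $\mathcal W_{\{\nu\}}$. The same holds with $\mu$ and $\nu$ exchanged.

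For each $A$, these overlap bounds sum over $A'\ne A$ to at most $1/4+K\eta=1/2$. Any decomposition $w=\sum_Aw_A$ with $w_A\in\mathcal W_A$ therefore satisfies $\sum_A\|w_A\|^2\le2\|w\|^2$. Equation (C2) then gives

$$|\langle w,x^{\otimes d}\rangle|^2\le\frac{K^2}{4K^2}\sum_A\|w_A\|^2\le\tfrac12\|w\|^2$$

for every $w$ in the range of $\Gamma$. ∎

For a configuration $z$, arrange the numbers $D_\mu(z)$ in increasing order as $D_{(1)}\le D_{(2)}\le\cdots$. By (a), $D_{(3)}/n\ge\gamma/3$. Keep only the term of Eq. (7) that belongs to the two smallest numbers, and apply Lemma 5 to the remaining coverings. This gives

$$F(z)\ge\frac{D_{(1)}D_{(2)}}{2n}. \tag{C3}$$

### 2. Combining two spin axes

Let $Z_\mu^\alpha$ be the projector onto $D_\mu^\alpha\le R$, and put $\delta=2^{-n/10}$. We claim that

$$\|Z_\mu^zZ_\nu^x\|\le\delta\qquad(\mu\ne\nu). \tag{C4}$$

Let $\Xi$ be a joint eigenprojector of the operators $\sigma_i^z\sigma_j^z$ with $(ij)\in\mu$. Let $\Xi'$ be one of the operators $\sigma_i^x\sigma_j^x$ with $(ij)\in\nu$, again in the sense of a joint eigenprojector. Then $\Xi'=2^{-n}\sum_S\pm\prod_{i\in S}\sigma_i^x$, where $S$ runs over unions of dimers of $\nu$. A term survives between two factors of $\Xi$ only if $S$ is also a union of dimers of $\mu$, that is, a union of loops. By (b),

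$$\|\Xi\Xi'\|^2=\|\Xi\Xi'\Xi\|\le2^{-n/2}.$$

Each projector in Eq. (C4) is an orthogonal sum of $\sum_{j\le n/50}\binom nj\le2^{0.15n}$ such eigenprojectors. The product is thus a block matrix of norm at most $2^{0.15n}2^{-n/4}=\delta$.

For $\alpha=x,z$, put $f_\mu^\alpha=(1-2D_\mu^\alpha/R)_+$. Let $Y^\alpha$ project onto the configurations in the $\sigma^\alpha$ basis that have $D_{(2)}<R/2$, and define

$$a^\alpha=Y^\alpha+(1-Y^\alpha)\sum_\mu f_\mu^\alpha.$$

Outside the range of $Y^\alpha$, at most one $f_\mu^\alpha$ is nonzero. Hence $0\le a^\alpha\le1$, and Eq. (C3) gives

$$F(\sigma^\alpha)\ge\frac{R^2}{8n}(1-a^\alpha)=\frac R{400}(1-a^\alpha). \tag{C5}$$

For every $\lambda$ we have $Y^\alpha\le\sum_{\mu\ne\lambda}Z_\mu^\alpha$. By Eq. (C4), the products $Y^zZ_\lambda^x$, $Z_\lambda^zY^x$ and $Y^zY^x$ therefore have norm $O(\delta)$. The operator $f_\mu^\alpha$ is supported in the range of $Z_\mu^\alpha$. The difference $a^\alpha-\sum_\mu f_\mu^\alpha$ has norm at most $K$ and is supported in the range of $Y^\alpha$. Consequently,

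$$a^za^x=\sum_\mu f_\mu^zf_\mu^x+O(\delta). \tag{C6}$$

The two factors in each summand commute. By Eq. (3), $\max(D_\mu^z,D_\mu^x)\ge T_\mu/2$, so

$$f_\mu^zf_\mu^x\le(1-T_\mu/R)_+. \tag{C7}$$

Finally, write $s=1-a^z$ and $t=1-a^x$. Since $0\le s,t\le1$ and $(s+t)^2\ge0$,

$$1-\tfrac12(a^za^x+a^xa^z)=s+t-\tfrac12(st+ts)\le\tfrac32(s+t).$$

Combining this with Eqs. (C5)–(C7), we find

$$F(\sigma^z)+F(\sigma^x)\ge\frac R{600}\Big[1-\sum_\mu(1-T_\mu/R)_+-O(\delta)\Big].$$

The right-hand side is rotation invariant, and the two terms on the left have the same rotation average. Averaging proves Eq. (6).

### 3. Gap and barriers

By Eq. (3), $\Pi_R^\mu\le Z_\mu^\alpha$ for both axes. Equation (C4) therefore gives $\|\Pi_R^\mu\Pi_R^\nu\|\le\delta$ for $\mu\ne\nu$, and hence $\sum_\mu\Pi_R^\mu\le1+K\delta$.

In a state with $T_\mu\le R$, the terms $\nu\ne\mu$ of Eq. (6) are exponentially small. The remaining terms give $\langle H\rangle\ge\langle T_\mu\rangle-o(1)$.

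For the gap, insert the bound

$$(R-T_\mu)_+\le(R-1)\Pi_R^\mu+|\psi^\mu\rangle\langle\psi^\mu|$$

into Eq. (6). This yields

$$H\ge1-\sum_\mu|\psi^\mu\rangle\langle\psi^\mu|-o(1).$$

Thus $H$ vanishes on the span of the memories and is at least $1-o(1)$ on its orthogonal complement. ∎

## REFERENCES

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. **58**, 913 (1987).

[3] E. Gardner, J. Phys. A **20**, 3453 (1987).

[4] D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. **29** (2016).

[5] L. Personnaz, I. Guyon, and G. Dreyfus, J. Physique Lett. **46**, L359 (1985); I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[6] E. Gardner, J. Phys. A **21**, 257 (1988).

[7] R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal, and I. Martin, arXiv:2606.06597.

[8] L. Bödeker, E. Fiorelli, and M. Müller, arXiv:2210.07894.

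[9] A. Labay-Mora, E. Fiorelli, R. Zambrini, and G. L. Giorgi, arXiv:2408.14272.

[10] Q. Hu, K. Agarwal, and I. Martin, *Associative Memory for Quantum Entangled States*, arXiv:2609.28726.

[11] C. K. Majumdar and D. K. Ghosh, J. Math. Phys. **10**, 1388 and 1399 (1969).

[12] D. J. Klein, J. Phys. A **15**, 661 (1982).

[13] H.-J. Schmidt, J. Phys. A **38**, 2123 (2005).

[14] C. Polvara and W. Witczak-Krempa, arXiv:2611.29754.

[15] H.-R. Wang, L. Gotta, and S. Moudgalya, arXiv:2611.00203.

[16] E. Chertkov and B. K. Clark, Phys. Rev. X **8**, 031029 (2018).

[17] X.-L. Qi and D. Ranard, Quantum **3**, 159 (2019).

[18] C. A. Akemann and P. A. Ostrand, Amer. J. Math. **98**, 1015 (1976); U. Haagerup, Invent. Math. **50**, 279 (1979).

[19] G. D. James, *The Representation Theory of the Symmetric Groups* (Springer, 1978).

[20] P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete **57**, 159 (1981).

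[21] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[22] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[23] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[24] M. Hartz, J. Funct. Anal. **263**, 3564 (2012).

[25] R. Bhatia and F. Kittaneh, SIAM J. Matrix Anal. Appl. **11**, 272 (1990).
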